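# ROUNDING FIXES THE GAUGE, LATTICES HIDE IT: THE PRICE OF INVARIANCE IN WEIGHT SPACE IS COMPUTATIONAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A weight-space predictor that is invariant to more symmetries than its target is thought to lose information, which places a ceiling on its accuracy. We show that for checkpoints stored on a grid this ceiling is instead a computational barrier. On every sufficiently wide smoothed LoRA zoo, rounding to logarithmically many bits lets an $\mathrm O(r)$-invariant predictor recover the factors up to a signed permutation. For well-conditioned adapters the merged update suffices. The information-theoretic price therefore vanishes on the top three levels of the LoRA symmetry ladder. Under the Ring-LWE assumption, however, the full ceiling holds for all polynomial-time predictors once the weights are read with noise far smaller than one rounding step. As a consequence, no general efficient procedure can estimate the price from samples of a zoo. For noiseless $\mathrm O(r)$-invariant prediction we prove an unconditional equivalence. Beating the ceiling by any constant, on a target of bounded gauge sensitivity, solves the lattice isomorphism problem for $\mathbb Z^r$ on every polynomially bounded instance. Conversely, an algorithm for that problem gives perfect prediction.

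## 1 INTRODUCTION

Meta-models that take neural network weights as input are usually built to ignore reparameterizations (Navon et al., 2023). For a low-rank adapter $(A,B)$ with update $A^\top B$ (Hu et al., 2021), this means ignoring the basis of the inner dimension, called the *gauge* (Putterman et al., 2024).

Anonymous (2026) asked which of these invariances a meta-model can afford. That paper sorts LoRA targets along a ladder $\mathrm{GL}_r\supset\mathrm O(r)\supset\mathrm{SP}_r\supset\{I\}$, where $\mathrm{SP}_r$ is the group of signed permutations. On a zoo whose distribution is invariant under a compact group $H$, it proves that every $H$-invariant predictor of a target $T$ satisfies

$$R^2\le 1-\rho_H(T), \tag{1}$$

where $\rho_H(T)$ is the share of the variance of $T$ that lies within orbits. It leaves open the size of this price on real zoos, where the gauge is partly fixed.

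One gauge-fixing mechanism acts on every real zoo, whatever the data or optimizer: weights are stored with finitely many bits. A generic rotation moves a checkpoint off the storage grid, so a stored zoo is never $\mathrm O(r)$-invariant. One might expect rounding to perturb (1) only slightly. We show that it removes the bound altogether, and that the same number reappears as the limit of efficient prediction.

**Approach.** The columns of a rounded checkpoint generate a scaled copy of the lattice $\mathbb Z^r$. An invariant predictor sees this lattice in an unknown orientation. The rotations and reflections that preserve $\mathbb Z^r$ are exactly the signed permutations, so the orientation is determined up to $\mathrm{SP}_r$. Finding it is a lattice problem. The main work is to show that even partial prediction of a gauge-dependent target is hard.

Our contributions are as follows.

- **Rounding makes the quotient lossless (Section 3).** On a wide smoothed zoo, a computationally unbounded invariant predictor reaches $R^2=1-o(1)$ on every Lipschitz $\mathrm{SP}_r$-invariant target. This holds even when the ceiling (1) tends to zero.
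- **The ceiling holds in polynomial time (Section 4).** Under Ring-LWE, a tiny secret rotation makes a rounded and slightly noisy checkpoint indistinguishable from an unrounded one. This restores (1) for both $\mathrm O(r)$ and $\mathrm{GL}_r$. It also shows that the price cannot be measured in general.
- **Exact arithmetic is all or nothing (Section 5).** Without noise, beating the $\mathrm O(r)$ ceiling by a constant is equivalent to solving a worst-case lattice isomorphism problem.

## 2 STORED ZOOS AND EFFICIENT PREDICTORS

Write a checkpoint as $\mathbf w=[A\ \ B]\in\mathbb R^{r\times n}$, with $A,B\in\mathbb R^{r\times p}$ and $n=2p$. A matrix $C\in\mathrm{GL}_r$ acts by $(A,B)\mapsto(CA,C^{-\top}B)$, so an orthogonal $Q$ acts by $\mathbf w\mapsto Q\mathbf w$. An *$H$-invariant predictor* is a function of

$$\pi_{\mathrm O(r)}(\mathbf w)=\mathbf w^\top\mathbf w\qquad\text{or}\qquad\pi_{\mathrm{GL}_r}(\mathbf w)=A^\top B.$$

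These maps separate the orbits of full-rank adapters. Our $\mathrm O(r)$ results use only the action $\mathbf w\mapsto Q\mathbf w$, so they also apply to other weight blocks with a rotation symmetry.

All statements are asymptotic in $r$. A fixed constant $\gamma$ controls the polynomial bounds, and $n\le r^\gamma$. *Efficient* means randomized time polynomial in $r$.

**Definition 2.1 (Smoothed zoo).** A smoothed zoo is the law of $\mathbf w=\mathbf w_0+\sigma G$. Here $\mathbf w_0$ is any random matrix with $\|\mathbf w_0\|_F\le r^\gamma$, the matrix $G$ is an independent standard Gaussian, and $r^{-\gamma}\le\sigma\le1$. The zoo is

- *efficient* if $\mathbf w_0$ can be sampled efficiently;
- *invariant* if the law of $\mathbf w$ is $\mathrm O(r)$-invariant;
- *well conditioned* if, for some fixed scale $\alpha\ge r^{-\gamma}$, the singular values of $A$ lie in $[1.01\alpha,1.3\alpha]$ with probability $1-r^{-\omega(1)}$.

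A *target* is an $\mathrm{SP}_r$-invariant, $r^\gamma$-Lipschitz function $T$, normalized so that $T(\mathbf w)$ has mean $0$ and variance $1$. The symmetry requirement admits the top three levels of the ladder, which contain function-level targets, Euclidean sensitivity and gradient sparsity. The price before rounding is

$$\rho_H(T)=\mathbb E\operatorname{Var}\big(T(\mathbf w)\mid\pi_H(\mathbf w)\big).$$

For an invariant zoo and $H=\mathrm O(r)$, this is the quantity in (1).

**Storage and readout.** Let $b=\lceil c\log_2r\rceil$ for a constant $c$, and let $\delta=2^{-b}$. The stored checkpoint and its readout are

$$\hat{\mathbf w}=\delta\lfloor\mathbf w/\delta\rceil,\qquad\tilde{\mathbf w}=\hat{\mathbf w}+\delta e,\qquad e\sim\mathcal N(0,\beta^2I).$$

Thus $\beta$ measures read error in units of one rounding step. It models the arithmetic used to form the invariant, and $\beta=0$ is exact arithmetic. The error of an $H$-invariant predictor $h$ is

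$$\operatorname{err}(h)=\mathbb E\big(T(\hat{\mathbf w})-h(\pi_H(\tilde{\mathbf w}))\big)^2.$$

For large $c$ the variance of $T(\hat{\mathbf w})$ is $1+o(1)$, so we report $R^2$ as $1-\operatorname{err}(h)$.

**Running example: the Gaussian zoo.** Take $\mathbf w=G$, and let $T$ be the normalization of $\sum_{i,j}\varphi(\mathbf w_{ij})$ for a nonconstant even Lipschitz $\varphi$. Appendix C.1 gives two cases.

- For $\varphi(x)=|x|$, the target is the $\ell_1$ gradient norm of the linear loss $\operatorname{tr}(A^\top B)$. Its $\mathrm O(r)$ ceiling tends to $1/(\pi-2)\approx0.876$.
- For $\varphi(x)=\cos x-\tfrac14e^{3/2}\cos2x$, the ceiling is at most $3/(r+2)$.

We write $X\lesssim Y$ if $X\le r^CY$ for large $r$, with $C$ independent of $c$. A quantity that is $\lesssim\delta^\theta$ with $\theta>0$ can be made smaller than any prescribed inverse polynomial by raising $c$.

## 3 ROUNDING FIXES THE GAUGE

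**Theorem 3.1 (Lossless quotients of stored zoos).** *Consider any smoothed zoo. Let $c$ be sufficiently large, $p\ge5rb$, and $0\le\beta\le1/r$. Each of the following holds with probability $1-r^{-\omega(1)}$.*

1. *A decoder that sees only $\pi_{\mathrm O(r)}(\tilde{\mathbf w})$ returns a point at distance $\lesssim\delta$ from $\mathrm{SP}_r\hat{\mathbf w}$.*
2. *If the zoo is well conditioned, a decoder that sees only $\pi_{\mathrm{GL}_r}(\tilde{\mathbf w})$ does the same.*
3. *Without any conditioning assumption, the exact product $\hat A^\top\hat B$ determines $\hat{\mathbf w}$ up to $\mathrm{GL}_r(\mathbb Z)$.*

*In cases 1 and 2, every target has an invariant predictor with $\operatorname{err}(h)=o(1)$.*

The decoder searches the orbit for a point close to the grid. The proof (Appendix C) shows that a linear combination of the rows of $\hat A$ stays near the grid only if its coefficients are nearly integers.

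The Gaussian zoo with $p\ge5rb$ is well conditioned. For the second target of the running example, rounding therefore raises the best invariant $R^2$ from $o(1)$ to $1-o(1)$. So (1) does not extend to stored checkpoints as a statement about predictors of arbitrary capacity.

## 4 LATTICES HIDE THE GAUGE

In this section $r=2k$ is a power of two and $\mathcal R=\mathbb Z[t]/(t^k+1)$.

**Assumption 4.1 (Ring-LWE).** For every polynomial bound $m(k)$ there is an efficiently samplable distribution $\chi$ on $\mathcal R$, with polynomially bounded coefficients, such that the following holds for every polynomially bounded power of two $q$. Draw $s,\nu_1,\dots,\nu_m$ from $\chi$, and draw $a_1,\dots,a_m$ uniformly from $\mathcal R/q\mathcal R$, all independently. Then every efficient test has advantage $k^{-\omega(1)}$ in distinguishing $(a_j,\ sa_j+\nu_j)_{j\le m}$ from uniform pairs.

This is the usual short-secret form of Ring-LWE (Lyubashevsky et al., 2010). Its hardness is supported by quantum reductions from worst-case problems on ideal lattices, for any modulus (Peikert et al., 2017).

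**Theorem 4.2 (A tiny rotation hides the grid).** *Suppose Assumption 4.1 holds. Consider any efficient smoothed zoo, let $r^{-\gamma}\le\beta\le1$, and let $c$ be sufficiently large. There is an efficiently samplable rotation $Q$, independent of the checkpoint, with $\|Q-I\|\lesssim\delta^{2/3}$, such that every efficient test distinguishes $Q\tilde{\mathbf w}$ from $\mathbf w$ with advantage $\lesssim\delta^{1/6}$.*

The rotation moves weights across many grid cells but barely changes a Lipschitz target. In the proof (Appendix D), the low-order stored bits serve as the public part of a Ring-LWE instance. The position within a grid cell serves as its noisy part. A rotation generator contains both a matrix and its transpose, and the ring structure lets one secret supply samples for both.

An invariant predictor cannot notice $Q$. It must therefore behave as though the checkpoint had never been rounded.

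**Theorem 4.3 (The ceiling for efficient predictors).** *In the setting of Theorem 4.2, let $T$ be an efficiently computable target and let $H$ be $\mathrm O(r)$ or $\mathrm{GL}_r$. Every efficient $H$-invariant predictor satisfies*

$$\operatorname{err}(h)\ge\rho_H(T)-o(1).$$

*For an invariant zoo and $H=\mathrm O(r)$, an efficient predictor attains $\rho_H(T)+o(1)$.*

Theorems 3.1 and 4.3 apply together when $p\ge5rb$ and $r^{-\gamma}\le\beta\le1/r$. In that range the whole $\mathrm O(r)$ price is a gap between information and computation. The same is true of the $\mathrm{GL}_r$ price on well-conditioned zoos.

**Corollary 4.4 (The price cannot be measured in general).** *Suppose Assumption 4.1 holds, and fix a polynomial sample budget. There are an efficient target and two efficiently samplable distributions of checkpoints on which its $\mathrm O(r)$ prices are $1-o(1)$ and $o(1)$. No efficient algorithm distinguishes the two distributions with constant advantage within that budget, even when it sees the raw weights.*

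Sampling group elements still estimates the price of a zoo that is known to be invariant. The corollary concerns zoos for which this is not known.

## 5 EXACT ARITHMETIC: ALL OR NOTHING

Theorem 4.2 fails for $\beta=0$, because the entries of $\hat{\mathbf w}^\top\hat{\mathbf w}/\delta^2$ are visibly integers. An efficient predictor can now detect the grid. We determine when it can use the grid to beat the ceiling.

**Definition 5.1 (Bounded lattice isomorphism).** An instance of $\mathbb Z\mathrm{LIP}_\kappa$ is a matrix $P=U^\top U$ with entries at most $r^\kappa$ in absolute value, where $U\in\mathrm{GL}_r(\mathbb Z)$ is unknown. The task is to find $U$ up to left multiplication by $\mathrm{SP}_r$.

Hardness of recovering rotations of $\mathbb Z^r$ underlies proposed cryptosystems (Ducas & van Woerden, 2022; Bennett et al., 2023). The problem can be solved in time $2^{r/2+o(r)}$ (Bennett et al., 2023), and we know of no subexponential algorithm for large $\kappa$.

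**Definition 5.2 (Gauge sensitivity).** Let $\partial_{ij}$ denote the derivative along the rotation of rows $i$ and $j$. Set

$$\mathcal E(T)=\frac1r\sum_{i<j}\mathbb E\big(\partial_{ij}T(\mathbf w)\big)^2.$$

Both targets of the running example have $\mathcal E(T)=O(1)$, and the $\ell_1$ target has $\mathcal E(T)<3$.

**Theorem 5.3 (Beating the ceiling is lattice isomorphism).** *Let $\beta=0$.*

1. *For all $\kappa,K,\varepsilon>0$ there is $c_0=c_0(\gamma,\kappa,K,\varepsilon)$ with the following property. Let $c\ge c_0$. Consider an efficient invariant smoothed zoo and an efficient target with $\mathcal E(T)\le K$. Suppose that an efficient $\mathrm O(r)$-invariant predictor has*
$$\operatorname{err}(h)\le\rho_{\mathrm O(r)}(T)-\varepsilon. \tag{2}$$
*Then an efficient algorithm solves every instance of $\mathbb Z\mathrm{LIP}_\kappa$ with probability at least $2/3$, in every sufficiently large dimension in which (2) holds.*

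2. *Suppose that $\mathbb Z\mathrm{LIP}_\kappa$ is efficiently solvable for every $\kappa$. Then, in the setting of Theorem 3.1, an efficient algorithm recovers $\hat{\mathbf w}$ up to $\mathrm{SP}_r$ from $\hat{\mathbf w}^\top\hat{\mathbf w}$ with probability $1-r^{-\omega(1)}$. Every efficient target then has an efficient invariant predictor with error $o(1)$.*

The proof (Appendix E) simulates the zoo inside a given rotated lattice and correlates the predictor with rotated copies of the target. Any advantage yields a tensor of bounded order that is fixed by $\mathrm{SP}_r$ but not by $\mathrm O(r)$. We have no control over which tensor this is. The key step, Lemma E.2, shows that a fixed finite list of contractions extracts the coordinate axes from every such tensor, with only polynomial loss in $r$.

**Corollary 5.4 (Gradient sparsity).** *Take the Gaussian zoo with $r\log^2r\le p\le r^\gamma/2$, the $\ell_1$ target, and $\beta=0$. Fix $0<\varepsilon<0.12$. The following are equivalent.*

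1. *For arbitrarily large $c$, some efficient $\mathrm O(r)$-invariant predictor has $R^2\ge\frac1{\pi-2}+\varepsilon$ for all large $r$.*
2. *For all large $c$, some efficient $\mathrm O(r)$-invariant predictor has $R^2\to1$.*
3. *$\mathbb Z\mathrm{LIP}_\kappa$ is efficiently solvable in the worst case for every $\kappa$.*

Indeed, Theorem 5.3 gives $1\Rightarrow3\Rightarrow2$, and $2\Rightarrow1$ is immediate.

> **Prescription.** On a stored zoo, read $1-\rho_H(T)$ as a ceiling for efficient meta-models at large rank. Do not treat quotienting or exact merging as erasure of the factorization. The information can remain, and at small rank lattice algorithms can recover it.

## 6 RELATED WORK

**The price of invariance.** The ladder and the ceiling (1) are due to Anonymous (2026). Wang et al. (2023) proved an orbit-variance lower bound for general input distributions. Both results are information-theoretic, and Theorem 3.1 shows that such bounds vanish after rounding. Lawrence et al. (2025) detect symmetry breaking in a dataset with a trained classifier. Corollary 4.4 limits what any efficient diagnostic can certify.

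**Computation under symmetry.** Kiani et al. (2024) show that learning can remain hard despite symmetry. Soleymani et al. (2026) learn with exact invariances in polynomial time, and *The Cost of Symmetry* (2026) bounds the size overhead of permutation-invariant networks. These works concern targets that have the imposed symmetry. Our targets lack it, yet they are easy to compute from the weights and are determined by the orbit on the stored zoo.

**Hidden discrete structure.** Continuous LWE hides a noisy discrete direction inside a Gaussian (Bruna et al., 2021; Gupte et al., 2022), and it has been used to plant backdoors (Goldwasser et al., 2022). We borrow the idea of encoding LWE samples in fine periodic structure. The multi-direction extension of Bruna et al. draws its hardness from the dimensions that remain continuous. In Theorem 4.2 every coordinate is discretized, the underlying zoo is arbitrary apart from smoothing, and the hidden axes are known up to a tiny rotation. For a single noiseless hidden direction, lattice reduction succeeds (Zadik et al., 2022).

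**Lattice isomorphism.** Rerandomizing an instance by sampling lattice vectors is due to Ducas & van Woerden (2022) and Bennett et al. (2023). Earlier reductions recover the rotation from oracles that distinguish lattices (Szydlo, 2003) or return automorphisms (Jiang et al., 2023). Theorem 5.3 needs only a constant average advantage in predicting a gauge-dependent statistic of bounded sensitivity. Its last step is the fourth-moment method of Frieze et al. (1996) and Nguyen & Regev (2006). The qualitative part of Lemma E.2 is an instance of tensor duality (Schrijver, 2008), written in the partition basis of Banica & Speicher (2009). What we add there is a polynomial bound that is uniform in the dimension.

## 7 CONCLUSION

On wide stored zoos, quotienting by rotations keeps essentially all information about targets that are invariant under signed permutations. Efficient predictors nevertheless pay the full orbit variance, under Ring-LWE and with slightly noisy readout. With exact readout, whether they must pay it on invariant zoos is equivalent to the hardness of bounded lattice isomorphism. Which continuous invariances a meta-model can afford thus depends on its running time as well as on its target.

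## REFERENCES

Anonymous. Parameter symmetries are not task symmetries: Which invariances can weight-space learning afford? Submission to ICLR 2027, 2026.

T. Banica and R. Speicher. Liberation of orthogonal Lie groups. *Advances in Mathematics*, 2009.

H. Bennett, A. Ganju, P. Peetathawatchai, and N. Stephens-Davidowitz. Just how hard are rotations of $\mathbb Z^n$? *EUROCRYPT*, 2023.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

*The Cost of Symmetry: Universality and Hardness for Permutation-Invariant Neural Networks.* arXiv:2612.30403, 2026.

L. Ducas and W. van Woerden. On the lattice isomorphism problem, quadratic forms, remarkable lattices, and cryptography. *EUROCRYPT*, 2022.

A. Frieze, M. Jerrum, and R. Kannan. Learning linear transformations. *FOCS*, 1996.

S. Goldwasser, M. Kim, V. Vaikuntanathan, and O. Zamir. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.

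R. Goodman and N. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.

A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.

E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.

J. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

K. Jiang et al. Exploiting the symmetry of $\mathbb Z^n$: Randomization and the automorphism problem. *ASIACRYPT*, 2023.

B. Kiani, T. Le, H. Lawrence, S. Jegelka, and M. Weber. On the hardness of learning under symmetries. *ICLR*, 2024.

H. Lawrence, E. Hofgard, V. Portilheiro, Y. Chen, T. Smidt, and R. Walters. To augment or not to augment? Diagnosing distributional symmetry breaking. arXiv:2510.01349, 2025.

V. Lyubashevsky, C. Peikert, and O. Regev. On ideal lattices and learning with errors over rings. *EUROCRYPT*, 2010.

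D. Micciancio and S. Goldwasser. *Complexity of Lattice Problems*. Kluwer, 2002.

A. Navon et al. Equivariant architectures for learning in deep weight spaces. *ICML*, 2023.

P. Nguyen and O. Regev. Learning a parallelepiped: Cryptanalysis of GGH and NTRU signatures. *EUROCRYPT*, 2006.

C. Peikert, O. Regev, and N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*, 2017.

T. Putterman, D. Lim, Y. Gelberg, S. Jegelka, and H. Maron. Learning on LoRAs. arXiv:2410.04207, 2024.

A. Schrijver. Tensor subalgebras and first fundamental theorems in invariant theory. *Journal of Algebra*, 2008.

A. Soleymani, B. Tahmasebi, P. Jaillet, and S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.

M. Szydlo. Hypercubic lattice reduction and analysis of GGH and NTRU signatures. *EUROCRYPT*, 2003.

D. Wang et al. A general theory of correct, incorrect, and extrinsic equivariance. arXiv:2303.04745, 2023.

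I. Zadik, M. J. Song, A. Wein, and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

## A LIMITATIONS AND FUTURE WORK

The results of Section 4 are conditional on Assumption 4.1. Those of Sections 3 and 5 are unconditional. All are asymptotic, and the constant $c_0$ is not explicit, so we make no claim about a particular bit width.

We treat fixed-point storage only. Floating-point formats need a separate argument. With exact readout, Theorem 5.3 also covers $\mathrm{GL}_r$-invariant predictors, but it gives them only the $\mathrm O(r)$ ceiling. Whether their lower ceiling holds without noise remains open.

A predictor whose Lipschitz constant in the weights is far below $1/\delta$ cannot detect rounding, so it obeys the ceiling for elementary reasons. Our lower bounds place no regularity condition on the predictor.

## B NOTATION AND STANDING CONVENTIONS

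We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $D=rn$. Unless an event is specified, a bound $\lesssim$ on a random quantity refers to its $L^4$ norm. Reductions are described with real numbers. As usual, these are sampled and processed to polynomially many bits, at negligible cost in error.

In grid units, put $Z=\mathbf w/\delta$, $X=\lfloor Z\rceil$ and $\Sigma=\sigma/\delta$. Given $\mathbf w_0$, we have $Z\sim\mathcal N(z_0,\Sigma^2I_D)$ with $z_0=\mathbf w_0/\delta$.

**Clipping.** Targets are centered and Lipschitz, and the weights have Gaussian tails. Hence there is $\Lambda\lesssim1$ such that the event $|T|>\Lambda$ contributes $r^{-\omega(1)}$ to every fixed moment of $T$ used below. Clipping a predictor to $[-\Lambda,\Lambda]$ increases its error by at most $r^{-\omega(1)}$. We assume that all predictors are clipped.

**Lemma B.1 (Changing cells).** *Let $Z\sim\mathcal N(z_0,\Sigma^2I_D)$ and $d\sqrt D\le\Sigma$. Each of the following changes a law by $O(d\sqrt D/\Sigma)$ in total variation:*

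*(a) replacing $Z$ by a uniform point of its cell, in a tiling by cubes of diameter at most $d$;*

*(b) rounding $Z$ to $\mathbb Z^D$ with one fundamental cell instead of another, when both cells lie within distance $d/2$ of the origin.*

*Proof.* Let $f$ be the density of $Z$. For $|v|\le d$,

$$\Big|\log\frac{f(z+v)}{f(z)}\Big|\le\frac{d|z-z_0|}{\Sigma^2}+\frac{d^2}{2\Sigma^2}. \tag{3}$$

Using $|e^t-1|\le|t|e^{|t|}$ and $\mathbb Ee^{2|G|/\sqrt D}=O(1)$, we obtain

$$\int\sup_{|v|\le d}|f(z+v)-f(z)|\,dz=O(d\sqrt D/\Sigma).$$

This bounds the $L^1$ distance from $f$ to its cell averages, which proves (a). For (b), two fundamental cells $F,F'$ both have volume one. The probabilities they assign to $x$ differ by $\int_F\int_{F'}(f(x+t)-f(x+t'))\,dt'\,dt$. Sum the absolute values over $x$. □

## C PROOFS FOR SECTIONS 2 AND 3

### C.1 The running example

Let $c_m$ be the coefficients of $\varphi$ in the orthonormal Hermite basis. For each column of $G$, the degree-$m$ part of $\sum_i\varphi(G_{ij})$ has coefficient tensor $c_m\sum_ie_i^{\otimes m}$. Orbit averaging projects this tensor onto the $\mathrm O(r)$-invariants.

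The projection retains the fraction $r\,\mathbb E\theta_1^m$ of the squared norm, where $\theta$ is uniform on the unit sphere. This fraction is $1$ for $m=2$ and at most $3/(r+2)$ for even $m\ge4$. Since columns are independent,

$$0\le1-\rho_{\mathrm O(r)}(T)-\frac{c_2^2}{\operatorname{Var}\varphi}\le\frac3{r+2}.$$

For $|x|$ we have $c_2^2=1/\pi$ and $\operatorname{Var}\varphi=1-2/\pi$. For the second example $c_2=0$, because $\mathbb E[(g^2-1)\cos tg]=-t^2e^{-t^2/2}$ for a standard Gaussian $g$.

Before normalization, $\partial_{ij}T=\sum_l\big(G_{jl}\varphi'(G_{il})-G_{il}\varphi'(G_{jl})\big)$. The summands are independent and centered, with variance at most $2\,\mathbb E\varphi'(g)^2$. Hence $\mathcal E(T)\le\mathbb E\varphi'(g)^2/\operatorname{Var}\varphi$.

### C.2 Near-integer combinations

**Lemma C.1.** *Let $p\ge5rb$ and let $c$ be sufficiently large. With probability $1-r^{-\omega(1)}$, the columns $x_1,\dots,x_p$ of $\hat A/\delta$ have the following property. If $\theta\in\mathbb R^r$ satisfies*

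$$\operatorname{dist}(\theta\cdot x_j,\mathbb Z)\le1/16\quad\text{for all }j,$$

*then $\operatorname{dist}_\infty(\theta,\mathbb Z^r)\le2/\Sigma$. On this event the columns generate $\mathbb Z^r$. The same holds for $\hat B/\delta$.*

*Proof.* Condition on $\mathbf w_0$, so that all entries are independent. Each entry has a unimodal mass function $(p_m)$ with maximum at most $1/(\sqrt{2\pi}\Sigma)$. Summation by parts gives

$$|1-e^{2\pi it}|\,\Big|\sum_mp_me^{2\pi itm}\Big|\le\sum_m|p_m-p_{m-1}|\le\frac2{\sqrt{2\pi}\,\Sigma}.$$

Also $|1-e^{2\pi it}|\ge4\operatorname{dist}(t,\mathbb Z)$. Thus every fixed $\theta'$ with $\operatorname{dist}_\infty(\theta',\mathbb Z^r)\ge1/\Sigma$ has $|\mathbb Ee^{2\pi i\theta'\cdot x_j}|\le1/5$. Markov's inequality for $1+\cos(2\pi\theta'\cdot x_j)$ yields

$$\Pr\big[\operatorname{dist}(\theta'\cdot x_j,\mathbb Z)\le1/8\big]\le\frac{6/5}{1+1/\sqrt2}<2^{-1/2}.$$

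The net $(\delta^2\mathbb Z/\mathbb Z)^r$ has $2^{2br}$ points. Except with probability $2^{2br-p/2}\le2^{-br/2}$, no such $\theta'$ in the net has all $p$ products within $1/8$ of $\mathbb Z$.

For large $c$ we also have $\max_j\|x_j\|_1\le\delta^{-2}/32$ with probability $1-r^{-\omega(1)}$. Suppose that $\theta$ violates the claim. Its nearest net point is at distance at least $2/\Sigma-\delta^2\ge1/\Sigma$ from $\mathbb Z^r$. All products of that net point lie within $1/16+1/32$ of $\mathbb Z$, which is a contradiction.

Finally, the classes $\theta\bmod\mathbb Z^r$ with every $\theta\cdot x_j\in\mathbb Z$ form a subgroup of the torus. It lies within distance $2/\Sigma<1/4$ of zero and is therefore trivial. By duality, the $x_j$ generate $\mathbb Z^r$. □

### C.3 Proof of Theorem 3.1

We work on the event of Lemma C.1 for both factors. We also assume that $|\tilde{\mathbf w}|\lesssim1$ and that every column of $e$ has norm at most $1/48$. All of this holds with probability $1-r^{-\omega(1)}$.

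Call a pair $(A',B')$ *near the grid* if every entry of $A'/\delta$ is within $1/32$ of an integer. The point $\tilde{\mathbf w}$ is near the grid.

Suppose that $C\cdot\tilde{\mathbf w}$ is near the grid and $\|C\|,\|C^{-1}\|\le4/3$. Each row $\theta$ of $C$ satisfies

$$\operatorname{dist}(\theta\cdot x_j,\mathbb Z)\le\tfrac1{32}+\tfrac43\cdot\tfrac1{48}<\tfrac1{16}.$$

By Lemma C.1, some integer matrix $U$ has $\|C-U\|\le2r/\Sigma<1/20$. This $U$ is invertible and its rows have norm less than $\sqrt2$, so $U\in\mathrm{SP}_r$. Consequently $|C\cdot\tilde{\mathbf w}-U\hat{\mathbf w}|\lesssim\delta$.

*Item 1.* Return any point of the $\mathrm O(r)$-orbit that is near the grid. The preceding paragraph applies to it.

*Item 2.* Return any factorization $(A',B')$ of $\tilde A^\top\tilde B$ that is near the grid and for which the singular values of $A'$ lie in $[\alpha,4\alpha/3]$. With probability $1-r^{-\omega(1)}$, the point $\tilde{\mathbf w}$ qualifies and both of its factors have rank $r$. Every candidate is then $C\cdot\tilde{\mathbf w}$ with $C=A'\tilde A^+$ and $C^{-1}=\tilde AA'^+$. Both matrices have norm at most $4/3$.

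*Item 3.* Any other factorization on the grid is $(C\hat A,C^{-\top}\hat B)$ for some $C$. The columns of $\hat A/\delta$ generate $\mathbb Z^r$, so $C$ is integral. The same argument for $\hat B$ shows that $C^{-1}$ is integral.

In items 1 and 2 the candidate sets are semialgebraic, so the choice can be made measurably. Predict the clipped value of $T$ at the decoded point. By Lipschitz continuity and $\mathrm{SP}_r$-invariance, the error is $\lesssim\delta^2$. □

## D PROOFS FOR SECTION 4

### D.1 Proof of Theorem 4.2

Set $q=2^{\lceil2b/3\rceil}$, and take $\chi$ from Assumption 4.1 for $2n$ samples.

*Step 1: a skew-symmetric secret.* Let $M_s$ be the integer matrix of multiplication by $s$ on $\mathcal R$, and define

$$S=\begin{pmatrix}0&M_s\\-M_s^\top&0\end{pmatrix},\qquad\Omega=S/q,\qquad Q=e^\Omega.$$

Then $Q$ is a rotation and $\|Q-I\|\le\|\Omega\|\lesssim\delta^{2/3}$.

The ring automorphism $a\mapsto\bar a$ given by $t\mapsto t^{-1}$ permutes coefficients up to sign. Multiplication by $t$ is orthogonal, so $M_s^\top=M_{\bar s}$. Given two samples $(a_1,y_1)$ and $(a_2,y_2)$, form the columns $(\bar a_2,a_1)$ and $(y_1,-\bar y_2)$. If $y_i=sa_i+\nu_i$, the second column equals $S$ times the first plus $(\nu_1,-\bar\nu_2)$, modulo $q$.

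Thus $2n$ samples give matrices $V,V'\in\{0,\dots,q-1\}^{r\times n}$ with $V$ uniform. For uniform samples, $V'$ is uniform and independent of $V$. For Ring-LWE samples,

$$V'\equiv SV+E\pmod q,\qquad|E|\lesssim1,$$

with $(S,E)$ independent of $V$.

*Step 2: the simulator.* Sample $Z$ from the zoo in grid units. Independently sample $u$ uniform on $[0,1)^D$ and $e\sim\mathcal N(0,\beta^2I)$. Output $\delta Y$, where

$$N=q\lfloor Z/q\rfloor+V,\qquad Y=N+\operatorname{frac}\big((V'+u)/q+e\big).$$

We analyze both cases conditionally on $\mathbf w_0$.

*Step 3: uniform samples.* The fractional term is uniform and independent of $N$. Hence $Y$ is a uniform point of the cube of side $q$ that contains $Z$. By Lemma B.1(a), the law of $\delta Y$ is within $\lesssim q/\Sigma\lesssim\delta^{1/3}$ of the law of $\mathbf w$.

*Step 4: Ring-LWE samples.* Put $\xi=(E+u)/q$, so that $|\xi|\lesssim\delta^{2/3}$. Since $q\Omega$ is integral, $\Omega N\equiv\Omega V\pmod1$. Therefore

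$$Y=N+\operatorname{frac}(\Omega N+\xi+e).$$

The matrix $N$ is independent of $(\Omega,\xi,e)$ and has the same law as in Step 3. By Lemma B.1, we may replace that law by the mass function $p_X$ of $X$, at a cost $\lesssim\delta^{1/3}$ in total variation. Now condition also on $(\Omega,\xi)$.

Define $x=N-\lfloor\Omega N+\xi+e\rfloor$. The map $(N,e)\mapsto(x,Y)$ is a bijection of $\mathbb Z^D\times\mathbb R^D$ that is piecewise a translation. Its inverse is $N=\lfloor Y\rfloor$, $e=Y-x-\Omega N-\xi$. Writing $\phi$ for the density of $e$, the pair $(x,Y)$ has density

$$g_{\rm sim}(x,y)=p_X(\lfloor y\rfloor)\,\phi\big(y-x-\Omega\lfloor y\rfloor-\xi\big).$$

Since $\phi$ is rotation invariant, the pair $(X,Q\tilde{\mathbf w}/\delta)$ has density

$$g(x,y)=p_X(x)\,\phi(y-Qx).$$

Draw $(x,y)$ from $g$, and put $e'=y-Qx$ and $v=\lfloor y\rfloor-x$. Then

$$|v|\le\|\Omega\||x|+|e'|+\sqrt D\lesssim\delta^{-1/3}.$$

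The argument of $\phi$ in $g_{\rm sim}$ equals $e'+\Delta$, where

$$\Delta=(Q-I-\Omega)x-\Omega v-\xi,\qquad|\Delta|\le\|\Omega\|^2|x|+\|\Omega\||v|+|\xi|\lesssim\delta^{1/3}.$$

Apply (3) throughout the rounding cell of $x$ to bound $\log(p_X(x)/p_X(x+v))$. This gives

$$\operatorname{KL}(g\,\|\,g_{\rm sim})\le\mathbb E\left[\frac{|v|(|x-z_0|+\sqrt D)+|v|^2/2}{\Sigma^2}+\frac{|e'||\Delta|+|\Delta|^2/2}{\beta^2}\right]\lesssim\delta^{1/3}.$$

By Pinsker's inequality, the law of $\delta Y$ is within $\lesssim\delta^{1/6}$ of the law of $Q\tilde{\mathbf w}$.

*Conclusion.* The simulator is efficient and does not use the secret. By Assumption 4.1, every efficient test has advantage $r^{-\omega(1)}$ between its outputs in Steps 3 and 4. Adding the two statistical errors proves the theorem. □

### D.2 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Let $T_\Lambda$ be $T$ clipped to $[-\Lambda,\Lambda]$. Consider the efficient test that accepts $y$ with probability

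$$\big(T_\Lambda(y)-h(\pi_H(y))\big)^2/(4\Lambda^2).$$

For $y=\mathbf w$, the expected numerator is at least $\rho_H(T)-r^{-\omega(1)}$, by the definition of conditional variance.

For $y=Q\tilde{\mathbf w}$, we have $\pi_H(y)=\pi_H(\tilde{\mathbf w})$ and $|y-\hat{\mathbf w}|\lesssim\delta^{2/3}$. The expected numerator is then within $\lesssim\delta^{2/3}$ of $\operatorname{err}(h)$. Theorem 4.2 now gives $\rho_H(T)-\operatorname{err}(h)\lesssim\delta^{1/6}$, which is $o(1)$ for large $c$.

For attainment, compute any $r\times n$ matrix with the given Gram matrix. Average $T$ over polynomially many Haar-random orthogonal images of it. This approximates the orbit mean at $\tilde{\mathbf w}$. The orbit mean is Lipschitz, and on an invariant zoo its error at $\mathbf w$ is $\rho_{\mathrm O(r)}(T)$. □

*Proof of Corollary 4.4.* Take the Gaussian zoo with $p=r^2$ and $\beta=1/r$, and the second target of the running example. The two distributions are the laws of $\mathbf w$ and $Q\tilde{\mathbf w}$.

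The first price is $1-o(1)$ by Appendix C.1. Under the second law, $T(Q\tilde{\mathbf w})$ is within $o(1)$ of $T(\hat{\mathbf w})$ in $L^2$, so its variance is $1+o(1)$. Theorem 3.1 predicts it from the Gram matrix with error $o(1)$.

For $m$ samples, each with a fresh $Q$, a hybrid argument bounds the advantage by $\lesssim m\delta^{1/6}$. Choose $c$ large enough for the given budget $m$. □

## E PROOFS FOR SECTION 5

### E.1 Extracting the axes from a tensor

**Lemma E.1.** *For $r\ge9$, the only closed subgroups of $\mathrm O(r)$ that contain $\mathrm{SP}_r$ are $\mathrm{SP}_r$ and $\mathrm O(r)$.*

*Proof.* This is classical, and we include the argument. Let $H$ be such a subgroup. The lines spanned by the $e_i\wedge e_j$ carry distinct characters of the sign changes and are permuted transitively. So $\mathfrak{so}(r)$ is irreducible under $\mathrm{SP}_r$, and the Lie algebra of $H$ is either $\mathfrak{so}(r)$ or zero. In the first case $H=\mathrm O(r)$.

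In the second case $H$ is finite. Its reflections generate an irreducible reflection group of rank $r$ that contains $\mathrm{SP}_r$. For $r\ge9$, such a group has order $(r+1)!$, $2^{r-1}r!$ or $2^rr!$ (Humphreys, 1990), so it equals $\mathrm{SP}_r$. Thus $H$ normalizes $\mathrm{SP}_r$. The two conjugacy classes of reflections in $\mathrm{SP}_r$ have different sizes, $r$ and $r(r-1)$. Hence $H$ permutes the coordinate reflections, and therefore the axes. □

A *contraction* $\mathcal N$ is a pairing of the indices of several copies of a tensor $\tau$ together with four output indices. It defines an $\mathrm O(r)$-equivariant polynomial map $\tau\mapsto\mathcal N(\tau)\in(\mathbb R^r)^{\otimes4}$ in every dimension.

Let $J=\sum_ie_i^{\otimes4}$. If $\tau$ is $\mathrm{SP}_r$-invariant, then so is $\mathcal N(\tau)$, and hence

$$\mathcal N(\tau)=a_{\mathcal N}(\tau)\,J+(\text{an }\mathrm O(r)\text{-invariant tensor}).$$

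**Lemma E.2 (Uniform extraction).** *For all positive integers $\ell$ and $d$, there are a finite list of contractions and a constant $C$ such that the following holds for all large $r$. Let $\tau\in(\mathbb R^r)^{\otimes\ell}$ be $\mathrm{SP}_r$-invariant, with $|\tau|\le2$ and with distance at least $r^{-d}$ from the $\mathrm O(r)$-invariant tensors. Then $|a_{\mathcal N}(\tau)|\ge r^{-C}$ for some $\mathcal N$ on the list.*

*Proof. Coordinates independent of $r$.* For a partition $\varpi$ of $\{1,\dots,\ell\}$, let $t_\varpi$ be the indicator tensor of the multi-indices that are constant on its blocks.

An entry of an $\mathrm{SP}_r$-invariant tensor depends only on the equality pattern of its indices. It vanishes if that pattern has a block of odd size. For $r\ge\ell$, triangular inversion therefore gives

$$\tau=\sum_\varpi x_\varpi t_\varpi,\qquad|x|\le C_\ell,$$

where the sum runs over partitions into blocks of even size. By the first fundamental theorem for $\mathrm O(r)$, the invariant tensors are spanned by the $t_\varpi$ for which $\varpi$ is a pairing (Goodman & Wallach, 2009).

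Let $x'$ collect the coefficients of the other partitions. Since $|t_\varpi|\le r^{\ell/2}$, the hypothesis gives $|x'|\ge r^{-d-\ell}$ for large $r$. If there are no other partitions, the lemma is vacuous.

Contracting partition tensors gives a partition tensor, multiplied by one factor of $r$ for each closed component. Thus each $a_{\mathcal N}$ is a single polynomial in $(x,r)$, valid in all dimensions $r\ge\ell$.

*Some contraction is nonzero.* Fix an integer $r\ge\max(9,\ell)$ and a vector $x$ with $x'\ne0$. By Lemma E.1, the stabilizer of $\tau$ is $\mathrm{SP}_r$. So $Q^{\otimes\ell}\tau\mapsto Q^{\otimes4}J$ is a well-defined continuous equivariant map on the compact orbit of $\tau$.

Approximate this map uniformly by a polynomial map and average over $\mathrm O(r)$. The result is an equivariant polynomial map whose value at $\tau$ is arbitrarily close to $J$. By the first fundamental theorem, it is a linear combination of contractions. Since $J$ is not $\mathrm O(r)$-invariant, some $a_{\mathcal N}(x,r)$ is nonzero.

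*Uniformity.* By Hilbert's basis theorem, finitely many of the $a_{\mathcal N}$ generate the same ideal of $\mathbb R[x,r]$ as all of them. Take these as the list, and let $g(x,r)$ be the sum of their squares. For real $r$, define

$$m(r)=\min\{g(x,r):\ |x|\le C_\ell,\ |x'|\ge r^{-d-\ell}\}.$$

This function is semialgebraic. By compactness and the previous step, it is positive at all large integers. A semialgebraic function of one variable is either eventually zero or asymptotic to a nonzero multiple of a rational power of the variable (Bochnak et al., 1998). Hence $m(r)$ is bounded below by an inverse polynomial. □

### E.2 Proof of Theorem 5.3, item 1

*Step 1: the advantage has bounded degree.* Let $u=h(\hat{\mathbf w}^\top\hat{\mathbf w})$, and write $T$ for $T(\mathbf w)$ and $\rho$ for $\rho_{\mathrm O(r)}(T)$. For large $c$ and $r$, inequality (2) gives $\mathbb E(T-u)^2\le\rho-2\varepsilon/3$. In particular $\|u\|_{L^2}\le2$.

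Decompose $T=\sum_\lambda T_\lambda$ into isotypic components under $\mathrm{SO}(r)$, indexed by highest weights. Since $T$ is invariant under a reflection, $T_0$ is its $\mathrm O(r)$-orbit mean. Expanding the square gives

$$\mathbb E(T-u)^2=\rho+\mathbb E(T_0-u)^2-2\,\mathbb E[u(T-T_0)].$$

Hence $\mathbb E[u(T-T_0)]\ge\varepsilon/3$.

Put $|\lambda|=\sum_i|\lambda_i|$. We use two standard facts (Goodman & Wallach, 2009). The representation with highest weight $\lambda$ occurs in the tensor power of order $|\lambda|$. The Casimir operator $-\sum_{i<j}\partial_{ij}^2$ acts on it by the scalar

$$\sum_{i\le r/2}\lambda_i(\lambda_i+r-2i)\ \ge\ \sum_{i\le r/2}|\lambda_i|(1+r-2i)\ \ge\ |\lambda|\,r/2.$$

The last inequality is Chebyshev's sum inequality. It follows that

$$\sum_{|\lambda|>k}\|T_\lambda\|_{L^2}^2\le2K/k.$$

Choose $k=\lceil288K/\varepsilon^2\rceil$. By Cauchy–Schwarz,

$$\sum_{1\le|\lambda|\le k}\mathbb E[uT_\lambda]\ge\varepsilon/6. \tag{4}$$

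*Step 2: the advantage gives a tensor.* For $Q\in\mathrm{SO}(r)$, and with Haar probability measure $dQ$, define

$$f(Q)=\mathbb E[u\,T(Q\mathbf w)],\qquad F_\ell=\int f(Q)\,Q^{\otimes\ell}\,dQ.$$

Since $|f|\le2$, every row of the matrix $F_\ell$ has norm at most $2$.

For $r>2k$, each representation $R_\lambda$ in (4) is real and has dimension $d_\lambda\le r^k$. The character formula for isotypic projections gives

$$\mathbb E[uT_\lambda]=d_\lambda\operatorname{tr}\int f(Q)R_\lambda(Q)\,dQ.$$

The sum (4) has boundedly many terms. So for large $r$, one of these integrals has Frobenius norm at least $r^{-2k}$. It is a block of $F_\ell$ for $\ell=|\lambda|$, and that block is orthogonal to the invariant tensors. Therefore some row $\tau$ of $F_\ell$ is at distance at least $r^{-3k}$ from the $\mathrm O(r)$-invariant tensors.

Rounding commutes with signed permutations almost surely. Hence $(u,S\mathbf w)$ has the same law as $(u,\mathbf w)$ for every $S\in\mathrm{SP}_r$. It follows that $f(QS)=f(Q)$ when $\det S=1$, so $\tau$ is fixed by $\mathrm{SP}_r\cap\mathrm{SO}(r)$.

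Because $\ell<r$, every multi-index omits some coordinate. A sign change can be composed with the sign change of that coordinate without altering its effect on the entry. Thus $\tau$ is fixed by all of $\mathrm{SP}_r$. Lemma E.2 now provides a listed contraction with $|a_{\mathcal N}(\tau)|\ge r^{-C}$.

*Step 3: simulating the zoo in a given lattice.* Let $P=U^\top U$ be an instance of $\mathbb Z\mathrm{LIP}_\kappa$. After changing the sign of a row of $U$ if necessary, write $U=OP^{1/2}$ with $O\in\mathrm{SO}(r)$ unknown. Sample $\mathbf w'$ from the zoo and compute

$$M=\lfloor P^{-1/2}\mathbf w'/\delta\rceil,\qquad u'=h(\delta^2M^\top PM).$$

For the analysis, put $\mathbf w=O\mathbf w'$ and $X'=UM$. By invariance, $\mathbf w$ has the law of the zoo. The integer matrix $X'$ is obtained by rounding each column of $\mathbf w/\delta$ with the fundamental cell $U[-\frac12,\frac12)^r$. The entries of $U$ are at most $r^{\kappa/2}$ in absolute value. We obtain three facts:

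- $u'=h\big((\delta X')^\top(\delta X')\big)$;
- $|\delta X'-\mathbf w|\lesssim\delta$;
- by Lemma B.1(b), the laws of $X'$ and $X$ are within $\lesssim\delta$ in total variation.

Draw an independent Haar rotation $Q$, and form the computable matrix

$$u'\,T(Q\mathbf w')\,Q^{\otimes\ell}=u'\,T(QO^\top\mathbf w)\,Q^{\otimes\ell}. \tag{5}$$

In its expectation, replace $\mathbf w$ by $\delta X'$, then the law of $X'$ by that of $X$, and then $\delta X$ by $\mathbf w$ inside $T$. The first and last replacements cost $\lesssim\delta$ by Lipschitz continuity. The middle one costs $\lesssim\delta^{1/2}$ by Cauchy–Schwarz. So the expectation of (5) is within $\lesssim\delta^{1/2}$ of

$$\int f(QO^\top)\,Q^{\otimes\ell}\,dQ=F_\ell\,O^{\otimes\ell}.$$

The second moment of (5) is polynomially bounded. Fix any inverse polynomial $\eta$ whose exponent is independent of $c$. For large enough $c$, an average of polynomially many samples estimates $F_\ell O^{\otimes\ell}$ within $\eta$, with probability $1-o(1)$. One row of this matrix is $\tau'=(O^\top)^{\otimes\ell}\tau$.

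*Step 4: recovering the lattice basis.* Let $o_i=O^\top e_i$ and $J'=\sum_io_i^{\otimes4}$. Let $\Pi$ be the orthogonal projection onto the $\mathrm O(r)$-invariant tensors of order four. The tensor $J_0=\Pi J'=\Pi J$ is known, and so is $|J'-J_0|^2=r-3r/(r+2)$. By equivariance,

$$(I-\Pi)\,\mathcal N(\tau')=a_{\mathcal N}(\tau)\,(J'-J_0).$$

The contraction has constant size, so it is efficiently computable and has a polynomial Lipschitz constant on bounded sets. Evaluate the left side at the estimate of $\tau'$, rescale it to the known norm, try both signs, and add $J_0$. One of the two results is within $\lesssim\eta$ of $J'$.

Contract two indices with a fresh standard Gaussian vector $g$. This estimates

$$\sum_i\langle o_i,g\rangle^2\,o_io_i^\top.$$

For independent standard Gaussians, $\Pr[|g_1^2-g_2^2|\le t]=O(\sqrt t)$. So with probability $1-o(1)$, all eigenvalue gaps exceed $r^{-6}$ and $|g|\le r$. By the Davis–Kahan theorem, diagonalization gives every $o_i$, up to sign and order, with error $\lesssim\eta$.

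Row $i$ of $U$ is $o_i^\top P^{1/2}$, and $\|P^{1/2}\|\le r^{(\kappa+1)/2}$. Choose $\eta$ so that these rows have error less than $1/3$. Rounding them gives $U$ up to $\mathrm{SP}_r$. The exponent of $\eta$ depends only on $\gamma,\kappa,K,\varepsilon$, and it determines $c_0$ through Step 3.

The algorithm does not know the correct order $\ell$, row, contraction or sign. It tries all of the polynomially many choices and returns an integer matrix $U'$ that satisfies $U'^\top U'=P$. Any such matrix is a solution, because $U'U^{-1}$ is integral and orthogonal. □

### E.3 Proof of Theorem 5.3, item 2

By Lemma C.1, with probability $1-r^{-\omega(1)}$ the columns of $X=\hat{\mathbf w}/\delta$ generate $\mathbb Z^r$. With the same probability their lengths are at most some $L\lesssim1/\delta$.

From $X^\top X$, select $r$ independent columns and compute the rational coordinates of every column with respect to them. A Hermite normal form gives a basis of the lattice they all generate. Given any basis and $r$ independent lattice vectors of length at most $L$, one can compute in polynomial time a basis with lengths at most $\sqrt r\,L$ (Micciancio & Goldwasser, 2002, Lemma 7.1). These operations need only coordinates and inner products.

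We thus obtain an integer matrix $M$ and the Gram matrix $P=U^\top U$ of an unknown $U\in\mathrm{GL}_r(\mathbb Z)$ with $X=UM$. The entries of $P$ are at most $rL^2\le r^\kappa$, for some $\kappa$ depending on $c$.

The assumed algorithm returns $SU$ with $S\in\mathrm{SP}_r$. Its answers can be verified, so repetition makes its failure probability negligible. Then $\delta SUM=S\hat{\mathbf w}$, and evaluating $T$ at this point gives $T(\hat{\mathbf w})$. □
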